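\documentclass{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{restateI}{Theorem \ref{thm:I}}
\newtheorem*{restateJ}{Theorem \ref{thm:J}}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{prob}[theorem]{Problem}

\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\DeclareMathOperator{\des}{des}

\title[The $\gamma$-positivity of descents on involutions]{A short proof that the Eulerian distribution on involutions is $\gamma$-positive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $I_n(t)$ and $J_n(t)$ count, by descents, the involutions and the fixed-point free involutions of $\{1,\dots,n\}$. Wang proved the conjectures of Guo and Zeng that $I_n(t)$ is $\gamma$-positive for $n\ge1$ and that $J_{2n}(t)$ is $\gamma$-positive for $n\ge9$, using two inductions and a computer check of all sizes up to $2000$. We deduce both theorems from one short lemma, which says that two differential operators preserve a family of cones. No computer is needed.
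\end{abstract}

\maketitle

\section{Introduction}

A real polynomial $p(t)$ with $t^dp(1/t)=p(t)$ is \emph{palindromic} with center $d/2$. Such a polynomial has a unique \emph{$\gamma$-expansion}
\[
	p(t)=\sum_{k=0}^{\lfloor d/2\rfloor}\gamma_k\,t^k(1+t)^{d-2k}.
\]
If no $\gamma_k$ is negative, then $p(t)$ is \emph{$\gamma$-positive}, and in particular its coefficients are unimodal.

For a permutation $\pi$ of $\{1,\dots,n\}$, let $\des(\pi)$ count the indices $i$ with $\pi(i)>\pi(i+1)$. The sum of $t^{\des(\pi)}$ over all permutations is $\gamma$-positive by a theorem of Foata and Sch\"utzenberger \cite{FS}. Restricting the sum to the set $\I_n$ of involutions, or to the set $\J_n$ of involutions without fixed points, gives
\[
	I_n(t)=\sum_{\pi\in\I_n}t^{\des(\pi)},\qquad
	J_n(t)=\sum_{\pi\in\J_n}t^{\des(\pi)}.
\]
The following classical identities, in the form given in \cite[(1.1) and (2.2)]{GZ}, are the only results that our proofs take from the literature.

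\begin{theorem}[D\'esarm\'enien--Foata \cite{DF}, Gessel--Reutenauer \cite{GR}]
With $I_0(t)=J_0(t)=1$, we have
\begin{align}
	\sum_{n\ge0}\frac{I_n(t)\,u^n}{(1-t)^{n+1}}
	&=\sum_{r\ge0}\frac{t^r}{(1-u)^{r+1}(1-u^2)^{r(r+1)/2}},\label{eq:gfI}\\
	\frac{J_{2n}(t)}{(1-t)^{2n+1}}
	&=\sum_{r\ge0}\binom{r(r+1)/2+n-1}{n}t^r.\label{eq:gfJ}
\end{align}
\end{theorem}

The polynomials $I_n(t)$ and $J_{2n}(t)$ are palindromic, with centers $(n-1)/2$ and $n$, by work of Strehl \cite{Strehl}. Guo and Zeng \cite{GZ} established their unimodality and conjectured the next two theorems, which were proved by Wang \cite{Wang}.

\begin{theorem}[Wang \cite{Wang}]\label{thm:I}
$I_n(t)$ is $\gamma$-positive for every $n\ge1$.
\end{theorem}

\begin{theorem}[Wang \cite{Wang}]\label{thm:J}
$J_{2n}(t)$ is $\gamma$-positive for every $n\ge9$.
\end{theorem}

Guo and Zeng found recurrences for the $\gamma$-coefficients, and observed that negative terms affect only the last coefficient in each row. Wang's proof, the only earlier one that we know, controls these terms by strengthening the induction hypothesis with a comparison between the last coefficients of consecutive rows. It needs three chains of estimates, for $I_{2n+2}$, $I_{2n+1}$ and $J_{2n}$, the longest of which reaches back eight rows. The rows with index at most $2000$ are checked by computer.

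We also use a strengthened induction, but our hypothesis concerns a single row. Both recurrences turn out to be positive combinations of the same two operators $D$ and $T$ and their composites. We therefore look for a condition that each operator preserves separately. Three linear inequalities are visibly necessary, and four short identities show that they suffice. This is done in Section \ref{sec:cone}. In Sections \ref{sec:I} and \ref{sec:J} we obtain Theorems \ref{thm:I} and \ref{thm:J} by testing the inequalities on $I_{10}$, $I_{11}$ and $J_{18}$. All the initial values needed are printed in two small tables.

The recurrences that we derive are those of \cite{GZ}, written in other variables. The operator $D$ is the rule for differentiating tangent and secant (see \cite{Hoffman}). Up to scaling, it is the grammar used by Ma, Ma and Yeh \cite[Section 2.1]{MMY} to prove the $\gamma$-positivity of the type $B$ Eulerian polynomials. The new ingredient is Lemma \ref{lem:cone}.

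\section{Two operators and an invariant cone}\label{sec:cone}

Let $V_n$ be the space of real polynomials of the form
\[
	f=\sum_{j=0}^n c_j\,y^jz^{n+1-j},
\]
and put $c_j=0$ for $j<0$ and for $j>n$. We write $f\ge0$ if all $c_j\ge0$. Define linear maps $D\colon V_n\to V_{n+1}$ and $T\colon V_n\to V_{n+2}$ by
\[
	Df=z^2\frac{\partial f}{\partial y}+yz\frac{\partial f}{\partial z},
	\qquad
	Tf=D^2f+4n(y^2-z^2)f.
\]
Thus the constant $4n$ in $T$ depends on the degree of the argument. Let $c_j'$ and $c_j''$ be the coefficients of $Df$ and $Tf$, again indexed by the exponent of $y$. Then
\begin{align}
	c_j'&=(j+1)c_{j+1}+(n+2-j)c_{j-1},\label{eq:D}\\
	c_j''&=(j+1)(j+2)c_{j+2}+\bigl[(2j-3)(n-j)+1\bigr]c_j\label{eq:T}\\
	&\qquad+\bigl[(n+3-j)^2+4n\bigr]c_{j-2}.\notag
\end{align}
To get \eqref{eq:T}, apply \eqref{eq:D} twice and add $4n(c_{j-2}-c_j)$. The first five cases are
\begin{equation}\label{eq:five}
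\begin{aligned}
	c_0'&=c_1, & c_0''&=2c_2-(3n-1)c_0,\\
	c_1'&=2c_2+(n+1)c_0, & c_1''&=6c_3-(n-2)c_1,\\
	c_2'&=3c_3+nc_1, & c_2''&=12c_4+(n-1)c_2+(n^2+6n+1)c_0,\\
	c_3'&=4c_4+(n-1)c_2, & c_3''&=20c_5+(3n-8)c_3+n(n+4)c_1,\\
	c_4'&=5c_5+(n-2)c_3,\quad & c_4''&=30c_6+(5n-19)c_4+(n+1)^2c_2.
\end{aligned}
\end{equation}

If $f$ is to stay nonnegative under repeated use of $D$ and $T$, then the $y$-free terms of $Tf$, $TDf$ and $TTf$ must have nonnegative coefficients. By \eqref{eq:five}, these coefficients are
\begin{align*}
	P(f)&=2c_2-(3n-1)c_0,\\
	Q(f)=P(Df)&=6c_3-(n+2)c_1,\\
	R(f)=P(Tf)&=24c_4-4(n+3)c_2+\kappa_nc_0,
\end{align*}
where $\kappa_n=11n^2+24n-3$. Let
\[
	C_n=\{f\in V_n: f\ge0,\ P(f)\ge0,\ Q(f)\ge0,\ R(f)\ge0\}.
\]
The conditions are linear, so $C_n$ is closed under nonnegative linear combinations.

\begin{lemma}\label{lem:cone}
If $n\ge10$ and $f\in C_n$, then $Df\in C_{n+1}$ and $Tf\in C_{n+2}$.
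\end{lemma}

\begin{proof}
Clearly $Df\ge0$. For $j\ge2$, each term of \eqref{eq:T} is nonnegative, since $c_j=0$ when $j>n$. Also $c_0''=P(f)$ and $c_1''=Q(f)+4c_1$, so $Tf\ge0$. The numbers $P(Df)=Q(f)$ and $P(Tf)=R(f)$ are nonnegative by hypothesis. Four conditions remain, and substituting \eqref{eq:five} gives
\begin{align*}
	Q(Df)&=6c_3'-(n+3)c_1'\\
	&=24c_4+4(n-3)c_2-(n+1)(n+3)c_0,\\[3pt]
	Q(Tf)&=6c_3''-(n+4)c_1''\\
	&=120c_5+12(n-6)c_3+(n+4)(7n-2)c_1,\\[3pt]
	R(Df)&=24c_4'-4(n+4)c_2'+\kappa_{n+1}c_0'\\
	&=120c_5+12(n-8)c_3+(n+2)(7n+16)c_1,\\[3pt]
	R(Tf)&=24c_4''-4(n+5)c_2''+\kappa_{n+2}c_0''\\
	&=720c_6+24(3n-29)c_4+\kappa_{n+2}P(f)\\
	&\qquad+4(5n^2+8n+11)c_2-4(n^2+6n+1)(n+5)c_0.
\end{align*}
As $n\ge10$, only the two terms in $c_0$ can be negative. From $P(f)\ge0$ we get $(n+3)c_0\le(n+5)c_0\le2c_2$, and therefore
\[
	Q(Df)\ge(2n-14)c_2\ge0,\qquad R(Tf)\ge4(3n^2-4n+9)c_2\ge0.\qedhere
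\]
\end{proof}

To pass to descent polynomials, let $\overline f\in\RR[[\sqrt t\,]]$ be the result of substituting
\[
	y=\frac{1+t}{1-t},\qquad z=\frac{2\sqrt t}{1-t}
\]
in $f$, and let $\theta=2t\,\frac{d}{dt}$. These two series satisfy $\theta y=z^2$, $\theta z=yz$ and $y^2-z^2=1$. By the chain rule,
\begin{equation}\label{eq:subst}
	\overline{Df}=\theta\overline f,\qquad
	\overline{Tf}=(\theta^2+4n)\overline f\qquad(f\in V_n).
\end{equation}

\section{Proof that $I_n(t)$ is $\gamma$-positive}\label{sec:I}

Write $I_n(t)=\sum_k a_{n,k}t^k(1+t)^{n-1-2k}$. Define $F_n\in V_n$ by $F_1=z^2$, $F_2=yz^2$ and
\begin{equation}\label{eq:F}
	4(n+2)F_{n+2}=2DF_{n+1}+TF_n\qquad(n\ge1).
\end{equation}

\begin{lemma}\label{lem:F}
For $n\ge1$,
\[
	F_n=\sum_{k=0}^{\lfloor(n-1)/2\rfloor}4^{-k}a_{n,k}\,y^{n-1-2k}z^{2k+2}.
\]
\end{lemma}

\begin{proof}
Put $f_n=4tI_n(t)/(1-t)^{n+1}$. Setting $m=r+1$ in \eqref{eq:gfI} gives
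\[
	\sum_{n\ge0}f_nu^n=4\sum_{m\ge1}\frac{t^m}{(1-u)^m(1-u^2)^{m(m-1)/2}}.
\]
By logarithmic differentiation, the $m$th summand $\Phi$ satisfies
\[
	4(1-u^2)\frac{\partial\Phi}{\partial u}=4(m+m^2u)\Phi=(2\theta+u\theta^2)\Phi.
\]
Summing over $m$ and taking the coefficient of $u^{n+1}$, we find
\[
	4(n+2)f_{n+2}=2\theta f_{n+1}+(\theta^2+4n)f_n.
\]
Since $I_1(t)=1$ and $I_2(t)=1+t$, we have $\overline{F_n}=f_n$ for $n=1,2$, and hence for all $n\ge 1$ by \eqref{eq:subst} and \eqref{eq:F}.

The operators $D$ and $T$ raise exponents of $z$ by $0$, $2$ or $4$. So $F_n$ is a linear combination of the monomials $4^{-k}y^{n-1-2k}z^{2k+2}$ with $k\ge0$. The substitution sends this monomial to $t^k(1+t)^{n-1-2k}\cdot4t/(1-t)^{n+1}$, so its coefficient is $a_{n,k}$.
\end{proof}

To compute initial values, compare coefficients in \eqref{eq:F} using \eqref{eq:D} and \eqref{eq:T}. For $n\ge3$ and $j=n-1-2k\ge0$, this recovers \cite[Theorem 4.2]{GZ} in the form
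\begin{align*}
	na_{n,k}&=(k+1)a_{n-1,k}+2(j+1)a_{n-1,k-1}+\bigl[(k+1)^2+n-2\bigr]a_{n-2,k}\\
	&\quad+\bigl[(2j-3)(2k-1)+1\bigr]a_{n-2,k-1}+4(j+1)(j+2)a_{n-2,k-2},
\end{align*}
where coefficients out of range are zero. It yields Table \ref{tab:a}, which agrees with \cite[Table 2]{GZ}.

\begin{table}[ht]
\[
\begin{array}{c|rrrrrrrrrrr}
k\backslash n&1&2&3&4&5&6&7&8&9&10&11\\ \hline
0&1&1&1&1&1&1&1&1&1&1&1\\
1&&&0&1&2&4&6&9&12&16&20\\
2&&&&&2&6&18&39&79&141&239\\
3&&&&&&&0&18&78&272&722\\
4&&&&&&&&&20&124&668\\
5&&&&&&&&&&&32
\end{array}
\]
\caption{The coefficients $a_{n,k}$ for $n\le11$.}\label{tab:a}
\end{table}

\begin{restateI}
$I_n(t)$ is $\gamma$-positive for every $n\ge1$.
\end{restateI}

\begin{proof}
By Lemma \ref{lem:F}, we must show that $F_n\ge0$. For $n\le11$ this is Table \ref{tab:a}. The polynomial $F_{10}$ is odd in $y$ and $F_{11}$ is even in $y$, so $P(F_{10})=R(F_{10})=Q(F_{11})=0$. The table also gives
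\begin{align*}
	4^4Q(F_{10})&=24\cdot272-12\cdot124>0,\\
	4^5P(F_{11})&=8\cdot668-32\cdot32>0,\\
	4^5R(F_{11})&\ge384\cdot722-224\cdot668>0.
\end{align*}
Thus $F_{10}\in C_{10}$ and $F_{11}\in C_{11}$. By \eqref{eq:F}, Lemma \ref{lem:cone} and induction, $F_n\in C_n$ for all $n\ge10$.
\end{proof}

\section{Proof that $J_{2n}(t)$ is $\gamma$-positive}\label{sec:J}

Write $J_{2n}(t)=\sum_k b_{2n,k}t^k(1+t)^{2n-2k}$. Define $G_{2n}\in V_{2n}$ by $G_2=z^3/4$ and
\begin{equation}\label{eq:G}
	8(n+1)G_{2n+2}=\frac1{8n}D^2G_{2n}+\Bigl(1-\frac1{8n}\Bigr)TG_{2n}\qquad(n\ge1).
\end{equation}

\begin{lemma}\label{lem:G}
For $n\ge1$,
\[
	G_{2n}=\sum_{k=1}^n4^{-k}b_{2n,k}\,y^{2n-2k}z^{2k+1}.
\]
\end{lemma}

\begin{proof}
Put $g_{2n}=2\sqrt t\,J_{2n}(t)/(1-t)^{2n+1}$. By \eqref{eq:gfJ}, replacing $n$ by $n+1$ multiplies the coefficient of $t^{r+1/2}$ in $g_{2n}$ by
\[
	\frac{r(r+1)/2+n}{n+1}=\frac{(2r+1)^2+8n-1}{8(n+1)}.
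\]
Hence $8(n+1)g_{2n+2}=(\theta^2+8n-1)g_{2n}$. By \eqref{eq:subst} and \eqref{eq:G}, the series $\overline{G_{2n}}$ satisfy the same recurrence, and $\overline{G_2}=g_2$ because $J_2(t)=t$. So $\overline{G_{2n}}=g_{2n}$ for all $n\ge1$.

As in Lemma \ref{lem:F}, $G_{2n}$ is a linear combination of the monomials $4^{-k}y^{2n-2k}z^{2k+1}$ with $k\ge1$. The substitution sends this monomial to $t^k(1+t)^{2n-2k}\cdot2\sqrt t/(1-t)^{2n+1}$, so its coefficient is $b_{2n,k}$.
\end{proof}

For $n\ge2$ and $j=2n-2k\ge0$, comparing coefficients in \eqref{eq:G} recovers \cite[Theorem 4.4]{GZ} in the form
\begin{align*}
	2nb_{2n,k}&=(k^2+k+2n-2)b_{2n-2,k}+2\bigl[(2j-3)(k-1)+1\bigr]b_{2n-2,k-1}\\
	&\quad+4(j+1)(j+2)b_{2n-2,k-2}.
\end{align*}
This yields Table \ref{tab:b}, which agrees with \cite[Table 3]{GZ}.

\begin{table}[ht]
\[
\begin{array}{c|rrrrrrrrr}
k\backslash 2n&2&4&6&8&10&12&14&16&18\\ \hline
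1&1&1&1&1&1&1&1&1&1\\
2&&-1&-1&0&2&5&9&14&20\\
3&&&3&12&36&91&201&399&728\\
4&&&&-7&-10&91&652&2593&7902\\
5&&&&&25&219&1710&10532&50165\\
6&&&&&&-65&249&11319&122571\\
7&&&&&&&283&6586&135545\\
8&&&&&&&&-583&33188\\
9&&&&&&&&&4417
\end{array}
\]
\caption{The coefficients $b_{2n,k}$ for $n\le9$.}\label{tab:b}
\end{table}

\begin{restateJ}
$J_{2n}(t)$ is $\gamma$-positive for every $n\ge9$.
\end{restateJ}

\begin{proof}
Since $G_{18}$ is even in $y$, we have $Q(G_{18})=0$. By Lemma \ref{lem:G} and the last column of Table \ref{tab:b}, $G_{18}\ge0$ and
\begin{align*}
	4^9P(G_{18})&=8\cdot33188-53\cdot4417=31403>0,\\
	4^9R(G_{18})&\ge384\cdot135545-336\cdot33188>0.
\end{align*}
Thus $G_{18}\in C_{18}$. By \eqref{eq:G}, Lemma \ref{lem:cone} and induction, $G_{2n}\in C_{2n}$ for all $n\ge9$. In particular $b_{2n,k}\ge0$ for these $n$.
\end{proof}

\section{Final remarks and an open problem}

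The bound in Theorem \ref{thm:J} cannot be lowered, since $b_{16,8}=-583$. So the induction in Section \ref{sec:J} starts at the first possible row.

\begin{remark}
The cones $C_n$ are as large as possible. For $n\ge10$ and $f\in V_n$, every word in $D$ and $T$ (including the empty word) sends $f$ to a polynomial with nonnegative coefficients if and only if $f\in C_n$. One direction is Lemma \ref{lem:cone}, and the other is the definition of $P$, $Q$ and $R$.
\end{remark}

Our argument does not bear on the separate theorem in \cite{Wang} about pattern-avoiding permutations, or on Dilks's conjectured $q$-analog of Theorem \ref{thm:I} (see \cite[Section 5]{Wang}). For the related results on signed involutions, see Zeng \cite{Zeng} and the references there. Like Wang's proof, ours does not say what the $\gamma$-coefficients count, so it leaves the following question unanswered.

\begin{prob}[Guo--Zeng \cite{GZ}]
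Find a natural family of objects counted by $a_{n,k}$.
\end{prob}

\end{document}
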